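# The Exact Worst Case of UAdam in Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** UAdam is a framework for Adam-type algorithms whose learning rates must stay in an interval $[\eta_l,\eta_u]$ but may otherwise depend arbitrarily on the gradients, including the current one. We ask how much noise this class can tolerate, and which objective is hardest for it. We answer exactly in an explicit range of stepsizes, which contains the range of the original analysis whenever $K=\eta_u/\eta_l\ge 9$. There is a critical noise level $\Sigma$, obtained by maximizing an explicit rational function of one variable. If the gradient variance is at most $D_0+D_1\|\nabla f\|^2$ with $D_1<\Sigma$, the worst-case neighborhood over all smooth non-convex objectives has size exactly $D_0/(\Sigma-D_1)$. If $D_1>\Sigma$, the iterates can diverge exponentially on every sample path. For every momentum and interpolation factor, the worst objective is the quadratic $\frac L2\|x\|^2$. For Adam-type momentum, $\Sigma$ tends to $\frac{4K}{(K-1)^2}\cdot\frac{1+\beta}{1-\beta}$ as the stepsize vanishes.

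## 1. Introduction

Training a neural network amounts to solving a problem of the form

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x,\xi)],$$

where $f$ is smooth and non-convex and only stochastic gradients are available. Adam [7] and its variants combine momentum with coordinate-wise learning rates. These rates are computed from the same samples as the search direction. The resulting correlation biases the step and can prevent convergence [15].

Jiang, Liu, Xu and Mandic [6] treat many such methods at once through UAdam. Its momentum has a factor $\beta$ and an interpolation factor $\lambda$, with $\lambda=0$ for Adam and $\lambda=1$ for NAdam. Its learning rates are arbitrary within $[\eta_l,\eta_u]$. Write $K=\eta_u/\eta_l$, and let the gradient variance be at most $D_0+D_1\|\nabla f\|^2$. For sufficiently small stepsizes, the proof of their Theorem 4.1 gives

$$D_1\le\frac1{2(2+\lambda)K(1-\beta)}\quad\Longrightarrow\quad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le 2(1+\lambda)K(1-\beta)D_0. \tag{1}$$

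This guarantee covers every choice of objective, noise and learning rate rule. It leaves open how much harm the three can do together, and how much of that harm is due to non-convexity. We compute the worst case exactly and find that non-convexity contributes nothing to it. For momentum methods this is not automatic: a heavy ball tuning that is optimal on quadratics can fail even on a strongly convex function [8].

### 1.1. Related work

Guo et al. [5] analyzed the case $\lambda=0$ with arbitrary bounded learning rates and obtained a neighborhood of order $K(1-\beta)D_0$. Their work and [6] are the closest to ours. Fang et al. [3] allow noise-dependent matrix preconditioners, and bound the loss for normalized steps by a factor $\sqrt K$. For Adam's own rule, Zhang et al. [19, 20] establish separate regions of convergence and divergence. For a constant learning rate, Liu et al. [9] bound the non-convex neighborhood of stochastic heavy ball. Gitman et al. [4] study the stationary distribution on quadratics of quasi-hyperbolic momentum [10], which is the momentum used in UAdam. To our knowledge, no exact worst case is known for a class of adaptive learning rates. Table 1 compares the results for this class.

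**Table 1.** Results for arbitrary learning rates in $[\eta_l,\eta_u]$ and small stepsizes.

| Work | Interpolation factor | Neighborhood | Lower bound |
|---|---|---|---|
| Guo et al. [5] | $\lambda=0$ | $\mathcal O(K(1-\beta)D_0)$ | none |
| Jiang et al. [6] | any | $2(1+\lambda)K(1-\beta)D_0$ | none |
| This paper | any | $D_0/(\Sigma-D_1)$ | equal to the upper bound |

Several of our tools are classical. The upper bound combines a sector inequality with a multiplier of Zames–Falb type [18], in the spirit of Lessard et al. [8] and of the potential functions of Taylor and Bach [17]. Two-point laws that make a quadratic bound tight go back at least to Scarf [16]. Adding time-shifted trajectories is the device used by Megretski and Treil [12] for the S-procedure. The main new steps are to transfer a bound for the quadratic to all smooth objectives without loss, and to attain it with coordinate-wise rates and unbiased noise.

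### 1.2. Contributions

- We determine the exact worst-case neighborhood of UAdam, and the exact threshold on $D_1$, for every $\beta$ and $\lambda$. The result holds at positive stepsizes satisfying condition (9) below.
- We show that the worst case is realized on $\frac L2\|x\|^2$, in finite dimension, on every sample path and at all large times. Allowing full-matrix learning rates does not enlarge it.
- We give closed-form two-sided bounds on $\Sigma$. They show that the dependence on $\lambda$ in (1) can be pessimistic by an unbounded factor.

Section 2 lists the assumptions, and Section 3 defines the algorithm and $\Sigma$. Section 4 contains the lemmas and the main theorem, and Section 5 concludes. The appendices discuss the stepsize restriction and the noise model.

## 2. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean. We write $g_t$ for the stochastic gradient at $x_t$ and $\delta_t=g_t-\nabla f(x_t)$ for its noise. The symbol $\mathbb E_t$ denotes expectation given $g_1,\dots,g_{t-1}$. We use the assumptions of [6].

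**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and $f_*=\inf f>-\infty$. We put $\Delta=f(x_1)-f_*$.

**Assumption 2.2.** $\mathbb E_t[\delta_t]=0$.

**Assumption 2.3.** $\mathbb E_t\|\delta_t\|^2\le D_0+D_1\|\nabla f(x_t)\|^2$, where $D_0,D_1\ge0$.

**Remark 2.1.** These assumptions allow the law of $\delta_t$ to depend on the past, and our examples use this freedom. Appendix B realizes them with independent samples over any finite horizon.

We need two standard facts [14]. Under Assumption 2.1,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\text{hence}\qquad\|\nabla f(x)\|^2\le2L(f(x)-f_*). \tag{2}$$

If $\varphi$ is convex with a $2$-Lipschitz gradient, then

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac14\|\nabla\varphi(y)-\nabla\varphi(x)\|^2. \tag{3}$$

## 3. UAdam and its critical noise level

### 3.1. The algorithm

Fix $\beta\in[0,1)$ and $\lambda\in[0,1/(1-\beta)]$. Starting from $x_1\in\mathbb R^d$ and $m_0=0$, UAdam iterates

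$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \bar m_t=m_t-(1-\beta)\lambda(m_t-g_t),\qquad x_{t+1}=x_t-\eta_t\bar m_t,$$

where the last product is coordinate-wise.

**Assumption 3.1.** The vector $\eta_t$ is a function of $g_1,\dots,g_t$ with entries in $[\eta_l,\eta_u]$, where $0<\eta_l<\eta_u<1/L$.

The *worst-case neighborhood* is

$$\mathcal R=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2 .$$

The supremum runs over all dimensions, starting points, objectives, noises and learning rate rules that satisfy the four assumptions.

Put $\gamma=1-\beta$, $\Lambda=\beta\lambda$, $b=\beta-\gamma\Lambda\in[0,\beta]$ and $\omega=b/(1+\beta)\in[0,\frac12)$. Then

$$\bar m_t=b\,m_{t-1}+(1-b)g_t=m_t+\Lambda(m_t-m_{t-1}). \tag{4}$$

As $t\to\infty$, the sum of the squared weights that $\bar m_t$ gives to the gradients tends to

$$\nu=\frac{\gamma b^2}{1+\beta}+(1-b)^2=\frac{1-\beta}{1+\beta}\bigl(1+2\gamma\Lambda(1+\Lambda)\bigr). \tag{5}$$

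### 3.2. The critical noise level

Let $s=L(\eta_u+\eta_l)/2$, $\rho=L(\eta_u-\eta_l)/2$ and $P=s^2-\rho^2$. For a parameter $\psi\ge0$, define

$$\alpha=\frac{\beta\omega\psi^2+[\gamma+(\beta+\gamma\omega)s]\psi+(1-\omega)\rho^2}{\psi+s-(1-\omega)P}>0. \tag{6}$$

With $\mu=b\psi$, $a=\alpha-\mu$, $c=1-\alpha$ and $Q=\rho^2+\alpha P=s^2-cP$, set

$$A=cP-(s-a)^2,\qquad B=\nu Q+2\gamma(1-\omega)s\mu+\frac{\gamma\mu^2}{1+\beta}. \tag{7}$$

Call $\psi$ *admissible* if $A>0$ and $\alpha(2+\Lambda+\mu/s)<1$. The *critical noise level* is

$$\Sigma=\sup\{A/B:\ \psi\text{ is admissible}\}. \tag{8}$$

We prove exactness under the stepsize condition

$$L\,\frac{(\eta_u+\eta_l)^2}{\eta_u-\eta_l}\le\frac{1-\beta}4,\qquad\text{that is,}\qquad\frac{s^2}{\rho}\le\frac\gamma8. \tag{9}$$

**Remark 3.1.** Theorem 4.1 of [6] requires $L\eta_u\le\gamma/(2\sqrt K)$, which implies (9) for all $K\ge9$. For fixed $K$ and $\lambda$, a restriction $L\eta_u=\mathcal O(1-\beta)$ is necessary even without noise (Proposition A.1).

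## 4. Main results

Replacing $(f,g_t,\eta_t,D_0)$ by $(f/L,g_t/L,L\eta_t,D_0/L^2)$ changes neither the iterates nor $\Sigma$. We therefore take $L=1$ in the lemmas and in the proofs of this section.

### 4.1. Technical lemmas

Lemmas 4.1–4.3 give the upper bound, and Lemmas 4.4–4.7 build the matching example. Put $k=s+\beta\psi$. Clearing the denominator in (6) and using $b=(1+\beta)\omega$ gives two equivalent forms of that equation:

$$a(\psi+s)+\omega\psi^2=(1-\omega)Q+\gamma[1+(\Lambda+\omega)s]\psi, \tag{10}$$

$$c\gamma\psi=\omega k^2+(1-\omega)cP-(s-a)k. \tag{11}$$

The first lemma is an exact energy balance for the objective $\frac12\|x\|^2$.

**Lemma 4.1.** Let $\psi$ be admissible, and define

$$V(h,n)=\alpha\|h\|^2-2\mu\langle h,n\rangle+\frac{b^2(k^2-cP)}{c(1-\beta^2)}\|n\|^2 .$$

For vectors $h,n,\delta,u$, put $m=\beta n+\gamma(h+\delta)$, $\bar m=bn+(1-b)(h+\delta)$ and

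$$S=\langle u-\eta_l\bar m,\ \eta_u\bar m-u\rangle,\qquad r=cu+\alpha h-s\bar m-\mu m .$$

There is a linear map $\ell$ such that

$$c\bigl[V(h-u,m)-V(h,n)+S\bigr]+\|r\|^2=B\|\delta\|^2-A\|h\|^2+\langle\delta,\ell(h,n)\rangle. \tag{12}$$

Moreover, noiseless UAdam on $\frac12\|x\|^2$ with constant rate $\eta_l$ is exponentially stable, and $V\ge0$.

*Proof.* Since $S=2s\langle u,\bar m\rangle-\|u\|^2-P\|\bar m\|^2$, the terms containing $u$ cancel on the left of (12). What remains is

$$c[V(h,m)-V(h,n)]-cP\|\bar m\|^2+\|s\bar m+\mu m-\alpha h\|^2 .$$

With $v=n-h$ we have $m=h+\beta v+\gamma\delta$, $\bar m=h+bv+(1-b)\delta$ and

$$s\bar m+\mu m-\alpha h=(s-a)h+bkv+\bigl(s(1-b)+\gamma\mu\bigr)\delta. \tag{13}$$

The coefficient of $\|h\|^2$ is $-A$, and that of $\|v\|^2$ is zero. The coefficient of $\langle h,v\rangle$ is

$$2b\bigl[c\gamma\psi-\omega(k^2-cP)-cP+(s-a)k\bigr],$$

which vanishes by (11). The coefficient of $\|\delta\|^2$ is

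$$\frac{\gamma b^2(k^2-cP)}{1+\beta}-cP(1-b)^2+\bigl(s(1-b)+\gamma\mu\bigr)^2=B .$$

The other terms are bilinear in $\delta$ and $(h,n)$. This proves (12).

The noiseless recursion for $(x_t,m_{t-1})$ has trace $1+\beta-\eta_l(1-b)>0$ and determinant $\beta-\eta_l(\beta-b)\in[0,1)$. Also $1-\text{trace}+\det=\gamma\eta_l>0$, so it is stable. By (12), $V$ does not increase along this recursion, and it tends to zero. Hence $V\ge0$. ∎

For a general objective, put

$$h_t=\nabla f(x_t),\qquad u_t=x_t-x_{t+1},\qquad e_t=h_{t+1}-h_t+u_t .$$

The defect $e_t$ vanishes when $f=\frac12\|x\|^2$. It obeys the following inequality of Zames–Falb type.

**Lemma 4.2.** Under Assumption 2.1, for every $\chi\in[0,1)$,

$$\sum_{1\le j\le t\le T}\chi^{t-j}\langle e_t,\ u_j-\tfrac12e_j\rangle\ge0 .$$

*Proof.* The function $\varphi=\frac12\|\cdot\|^2-f$ is convex with a $2$-Lipschitz gradient, and $e_t=\nabla\varphi(x_t)-\nabla\varphi(x_{t+1})$. Let $I=\{i,\dots,i'\}$. Summing (3) around the cycle $x_i,x_{i+1},\dots,x_{i'+1},x_i$ gives

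$$\sum_{j\le t\text{ in }I}\langle e_t,u_j\rangle\ge\frac14\sum_{t\in I}\|e_t\|^2+\frac14\Bigl\|\sum_{t\in I}e_t\Bigr\|^2=\frac12\sum_{j\le t\text{ in }I}\langle e_t,e_j\rangle .$$

Split $\{1,\dots,T\}$ into intervals by cutting between neighbors independently with probability $1-\chi$. Indices $j\le t$ share an interval with probability $\chi^{t-j}$. Now sum the inequality over the intervals and take expectations. ∎

The next lemma shows that the term $\|r\|^2$ in (12) pays for every departure of $f$ from the quadratic.

**Lemma 4.3.** Under Assumptions 2.1–2.3 and 3.1, every admissible $\psi$ satisfies

$$A\sum_{t=1}^T\mathbb E\|h_t\|^2\le B\sum_{t=1}^T\mathbb E\|\delta_t\|^2+6\alpha\Delta .$$

*Proof.* All variables are square integrable, by induction. Apply (12) to $(h_t,m_{t-1},\delta_t,u_t)$ and call the residual $r_t$. Assumption 3.1 gives $S\ge0$. Put $\Xi_t=V(h_{t+1},m_t)-V(h_t-u_t,m_t)$. Summing, and using $V\ge0$ and Assumption 2.2, we get

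$$\sum_t\mathbb E\bigl[A\|h_t\|^2-B\|\delta_t\|^2\bigr]\le\alpha\|h_1\|^2+\mathbb E\sum_t\bigl(c\,\Xi_t-\|r_t\|^2\bigr). \tag{14}$$

Let $\kappa=\alpha/(s+\mu)$ and $w_t=m_t-\kappa h_{t+1}$. Since $\alpha-\mu\kappa=s\kappa\le\alpha$,

$$\Xi_t=2\langle e_t,\alpha h_{t+1}-\mu m_t\rangle-\alpha\|e_t\|^2\le s\kappa\bigl(2\langle e_t,h_{t+1}\rangle-\|e_t\|^2\bigr)-2\mu\langle e_t,w_t\rangle. \tag{15}$$

For the first term, set $E_t=2(f(x_t)-f_*)-\|h_t\|^2$. By (2), $E_t\ge0$ and

$$2\langle e_t,h_{t+1}\rangle-\|e_t\|^2=\|h_{t+1}\|^2-\|h_t-u_t\|^2\le E_t-E_{t+1}.$$

This term therefore contributes at most $\alpha E_1$ to (14).

For the second term, put $\tau=s\Lambda\kappa$ and $\vartheta=1-\tau-2\alpha$. Admissibility gives

$$\vartheta(s+\mu)-c\mu=s\bigl[1-\alpha(2+\Lambda+\mu/s)\bigr]>0, \tag{16}$$

so $\vartheta>0$ and $\tau<1$. The definition of $r_t$ reads $s\bar m_t+\mu m_t=u_t+\alpha(h_{t+1}-e_t)-r_t$. By (4), this becomes

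$$(s+\mu)w_t+s\Lambda(w_t-w_{t-1})=(1+\tau)(u_t-\tfrac12e_t)+\tfrac\vartheta2e_t-r_t,\qquad w_0=-\kappa h_1 .$$

Define $z_{T+1}=0$ and $(s+\mu)z_t+s\Lambda(z_t-z_{t+1})=e_t$. Summation by parts yields

$$\sum_t\langle e_t,w_t\rangle=\sum_t\bigl\langle z_t,\ (1+\tau)(u_t-\tfrac12e_t)+\tfrac\vartheta2e_t-r_t\bigr\rangle-s\Lambda\kappa\langle z_1,h_1\rangle .$$

We have $(s+\mu+s\Lambda)z_j=\sum_{t\ge j}\chi^{t-j}e_t$ with $\chi=s\Lambda/(s+\mu+s\Lambda)$. Lemma 4.2 thus gives $\sum_t\langle z_t,u_t-\frac12e_t\rangle\ge0$. The recursion for $z_t$ also gives

$$\sum_t\langle z_t,e_t\rangle\ge(s+\mu)\sum_t\|z_t\|^2+\tfrac12s\Lambda\|z_1\|^2 .$$

Completing squares, we obtain

$$\sum_t\langle e_t,w_t\rangle\ge-\frac{\sum_t\|r_t\|^2}{2\vartheta(s+\mu)}-\frac{\tau\kappa}{\vartheta}\|h_1\|^2 .$$

By (16), it follows that $-2c\mu\sum_t\langle e_t,w_t\rangle\le\sum_t\|r_t\|^2+2\alpha\|h_1\|^2$. Hence the right side of (14) is at most $\alpha(\|h_1\|^2+E_1)+2\alpha\|h_1\|^2\le6\alpha\Delta$. ∎

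To attain this bound we need $e_t=0$, $S=0$ and $r_t=0$. So we take $f(x)=x^2/2$, use only the two extreme learning rates, and choose the noise to make $r_t$ vanish. The difficulty is to keep this noise unbiased at all times without letting the process die out. Define

$$\rho_l=\rho+\alpha\eta_l,\qquad\rho_u=\rho-\alpha\eta_u,\qquad\theta_+=\frac{a-\rho_l}{\rho_l+\beta\psi},\qquad\theta_-=-\frac{a+\rho_u}{\rho_u-\beta\psi},$$

$$G=\gamma\theta_+-\eta_l(1+\theta_+)(b+\theta_+).$$

**Lemma 4.4.** Assume (9). There are $0<\psi_0<\psi_1\le4s^2/(3\gamma)$ with $G(\psi_0)=0$, $a(\psi_1)=s$, and $\theta_+>0$ on $(\psi_0,\psi_1]$. Every $\psi\in[\psi_0,\psi_1]$ is admissible and satisfies $\rho_l\le a\le s$, $G\ge0$, $A\ge2c\eta_l\rho$, and

$$\psi\le\frac\rho6,\qquad\alpha\le\frac{7s}6\le\frac16,\qquad\rho_l+\beta\psi\le\frac{4\rho}3,\qquad\rho_u-\beta\psi\ge\frac\rho2,\qquad1+\theta_+\le\frac s\rho. \tag{17}$$

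*Proof.* Condition (9) gives $s\le\gamma/8$ and $\bar\psi:=4s^2/(3\gamma)\le\rho/6$. At $\psi=0$ we have $a\le\rho^2/(s-P)<\rho$, so $\theta_+<0$. If $a(\bar\psi)\le s$, then (10) would give $\frac43s^2\le(1+\frac16+\frac1{72})s^2$, which is false. So there is a first $\psi_1\in(0,\bar\psi)$ with $a=s$.

On $[0,\psi_1]$ we have $\alpha\le s+\psi\le7s/6$, and hence $\alpha s\le\rho/6$. Together with $1+\theta_+=(a+\beta\psi)/(\rho_l+\beta\psi)$, this gives (17). At $\psi_1$,

$$\gamma\theta_+=\frac{\gamma c\eta_l}{\rho_l+\beta\psi}\ge\frac{5\gamma\eta_l}{8\rho}>\frac{\eta_ls^2}{\rho^2}\ge\eta_l(1+\theta_+)^2,$$

so $G>0$. At the last zero of $\theta_+$ before $\psi_1$ we have $G\le0$. Let $\psi_0$ be the last zero of $G$ before $\psi_1$. The sign claims for $\theta_+$ and $G$ follow.

On $[\psi_0,\psi_1]$ we have $a\ge\rho_l$, so $0\le s-a\le c\eta_l$. Hence $A\ge c\eta_l(\eta_u-c\eta_l)\ge2c\eta_l\rho$. Finally, $\Lambda\le\beta/\gamma$ gives $\alpha(2+\Lambda+\mu/s)\le\frac7{48}(\frac{13}6\gamma+\beta)<1$. ∎

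On $f(x)=x^2/2$ we use the state $(x,y)=(x_t,\ b(m_{t-1}-x_t))$. A step with rate $\eta$ and noise $\delta$ is

$$\bar m=x+y+(1-b)\delta,\qquad x^+=x-\eta\bar m,\qquad y^+=\beta y+b\gamma\delta+b\eta\bar m. \tag{18}$$

We regard (18) as a map on all of $\mathbb R^2$, also when $b=0$. With $\zeta=(\beta-b)/(1-b)\in[0,\beta]$, we have

$$y^++bx^+=\zeta(y+bx)+b(1-\zeta)\bar m,\qquad r=(c\eta-s)\bar m+\alpha x-\psi(y^++bx^+). \tag{19}$$

A noiseless step sends the slope $\theta=y/x$ to

$$\theta^+=\frac{\beta\theta+b\eta(1+\theta)}{1-\eta(1+\theta)}. \tag{20}$$

If $x>0$ and $\theta\le-1$, then $x^+\ge x$, and $\theta^+$ is a convex combination of $\beta\theta$ and $-b$. In that case $\theta^+\in[\beta\theta,0]$.

Solving $r=0$ gives $\delta=p$ for $\eta=\eta_l$ and $\delta=-q$ for $\eta=\eta_u$, where

$$p=\frac{(\rho_l+\beta\psi)(\theta_+x-y)}{(1-b)\rho_l+\gamma\mu},\qquad q=\frac{(\rho_u-\beta\psi)(y-\theta_-x)}{(1-b)\rho_u-\gamma\mu}.$$

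We call these the *slow* and the *fast* branch. Both $p$ and $q$ are nonnegative on the cone

$$\mathcal C=\{(x,y):\ x>0,\ \theta_-x\le y\le\theta_+x\}.$$

The *extremal chain* takes the slow branch with probability $q/(p+q)$, and the fast branch otherwise. On $\mathcal C$ its noise has mean zero and variance $pq$.

**Lemma 4.5.** Assume (9), and let $\psi\in[\psi_0,\psi_1]$. Both branches map $\mathcal C$ into itself and satisfy $x^+\le(1+\eta_u|1+\theta_-|)x$.

*Proof.* By Lemma 4.4, $-4s/\rho\le\theta_-<-1$ and $\theta_+\ge0$. By (19), on the branch with rate $\eta$,

$$\bar m=\frac{\alpha x-\psi\zeta(y+bx)}{H_\eta},\qquad H_\eta=s-c\eta+\mu(1-\zeta).$$

Here $H_{\eta_l}\ge\rho$ and $H_{\eta_u}=\mu(1-\zeta)-\rho_u<0$. The numerator is nonincreasing in $y$. It is positive on the upper edge of $\mathcal C$, because there $p=0$ and the slow branch has $\bar m=(1+\theta_+)x$. On $\mathcal C$ it is at most $(\alpha+\psi|\theta_-|)x\le2sx$.

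The slow branch therefore has $\bar m>0$ and $(1-\gamma/4)x\le x^+\le x$. The fast branch has $(1+\theta_-)x\le\bar m<0$, with the minimum on the lower edge, where $q=0$. This proves the bound on $x^+$.

Each branch is a linear map with determinant $\zeta(s-\eta)/H_\eta\ge0$, so it acts on slopes as a nondecreasing map. It remains to check that neither branch moves an edge outward. Take $x=1$.

- *Upper edge, slow branch.* The step is noiseless, and (20) gives $\theta^+=\theta_+-G/x^+\le\theta_+$.
- *Lower edge, fast branch.* The step is noiseless, and $\theta^+\ge\beta\theta_-\ge\theta_-$.
- *Upper edge, fast branch.* By (19), $y^++bx^+\le\theta_++b\le(\theta_++b)x^+$.
- *Lower edge, slow branch.* By (19), $y^++bx^+\ge\zeta(\theta_-+b)\ge(\theta_-+b)x^+$, because $x^+\ge\zeta$ and $\theta_-+b<0$. ∎

In particular, the chain uses the large learning rate exactly when its step points uphill.

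An *excursion* is a run of UAdam on $x^2/2$, started at $x_1=0$, with the following properties. At each step the noise is unbiased and takes at most two values. The rate lies in $\{\eta_l,\eta_u\}$ and is determined by the noise so far. After some deterministic time $N$, the noise is zero and the rate is $\eta_l$. We write $X_t=\mathbb Ex_t^2$ and $\sigma_t^2=\mathbb E\delta_t^2$. By Lemma 4.1, $X_t$ decays geometrically.

**Lemma 4.6.** Assume (9). The supremum (8) is attained at some $\psi_*\in(\psi_0,\psi_1]$. For every $\Sigma'>\Sigma$ there is an excursion with $\sum_tX_t=1$ and $\sum_t\sigma_t^2\le\Sigma'$.

*Proof.* **Step 1: second moments.** Both branches satisfy $r=0$. By (13), their steps $u=\eta\bar m$ are given by the single formula

$$cu=(s-a)x+ky+\bigl(s(1-b)+\gamma\mu\bigr)\delta. \tag{21}$$

In the coordinates $(p,q)$, the chain therefore has the form

$$p^+=F_{11}p+F_{12}q+d_1\delta,\qquad q^+=F_{21}p+F_{22}q+d_2\delta .$$

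Lemma 4.5, applied on the two edges, gives $F_{ij}\ge0$ and $-F_{i1}\le d_i\le F_{i2}$. At each step the vector $\mathbb E(p^2,pq,q^2)^\top$ is multiplied by

$$\mathsf M=\begin{pmatrix}F_{11}^2&2F_{11}F_{12}+d_1^2&F_{12}^2\\F_{11}F_{21}&F_{11}F_{22}+F_{12}F_{21}+d_1d_2&F_{12}F_{22}\\F_{21}^2&2F_{21}F_{22}+d_2^2&F_{22}^2\end{pmatrix}.$$

This matrix is entrywise nonnegative and continuous in $\psi$. Note also that $x$ is a linear combination of $p$ and $q$ with positive coefficients.

**Step 2: a critical chain.** At $\psi_1$ we have $a=s$. By (21), the mean of the chain started at $(x,y)=(1,0)$ stays constant. So $\mathsf M$ has spectral radius at least one.

At $\psi_0$ we have $G=0$, so the slow branch preserves the upper edge. Thus $F_{12}=0$ and $F_{22}=1-\eta_l(1+\theta_+)\in(0,1)$, and $\mathsf M$ is block triangular. From $G=0$, (9) and (17) we get $\gamma\theta_+\le\frac\gamma8(1+\theta_+)$, so $1+\theta_+\le\frac87$. Comparing coefficients of $y$ in $\theta_+x^+-y^+$ gives

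$$F_{11}=\beta+\frac{(\theta_++b)k}c\le\beta+\frac87\cdot\frac76\cdot\frac65\cdot\frac\gamma8=1-\frac{4\gamma}5 .$$

Moreover,

$$\eta_u|1+\theta_-|=\eta_u(1+\theta_+)\frac{\rho_l+\beta\psi}{\rho_u-\beta\psi}\le\frac\gamma4\cdot\frac87\cdot\frac83=\frac{16\gamma}{21}.$$

By Lemma 4.5, $\mathbb E[p^+x^+]\le\varsigma\,px$ on $\mathcal C$, where $\varsigma=(1-\frac45\gamma)(1+\frac{16}{21}\gamma)<1$. Now $px$ is a positive combination of $p^2$ and $pq$. So the upper left $2\times2$ block of $\mathsf M$ contracts a positive row vector, and $\mathsf M$ has spectral radius below one.

By continuity, the spectral radius equals one at some $\psi_*\in(\psi_0,\psi_1]$. Fix this value.

**Step 3: the excursion.** Take $\delta_1=\pm1$ with equal probabilities, and rate $\eta_l$. We describe the case $\delta_1=-1$; the other is its mirror image. Then $x_2>0$ and $y_2\le0$. Take noiseless steps with rate $\eta_l$ until the slope lies in $(-1,0]$, which takes finitely many steps by (20). The state is now interior to $\mathcal C$. Run the extremal chain up to time $N$, and then switch the noise off.

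Consider first $N=\infty$. The initial vector $(p^2,pq,q^2)$ is strictly positive, and $\mathsf M$ is nonnegative with spectral radius one. Hence $X_t$ is eventually bounded below by a positive constant, and grows at most polynomially. Consequently,

$$\liminf_{N\to\infty}\frac{1+X_{N+1}}{\sum_{t\le N}X_t}=0,$$

since otherwise the partial sums would grow exponentially.

Along the chain $S=r=0$. Also $V$ is a quadratic form in $(x,y)$, so $V=\mathcal O(x^2)$ on $\mathcal C$. Summing (12) gives

$$\sum_{t\le N}\sigma_t^2\le1+\frac AB\sum_{t\le N}X_t+\mathcal O(X_{N+1}).$$

For any $\varepsilon>0$, a suitable $N$ thus gives an excursion with $\sum\sigma_t^2\le(A/B+\varepsilon)\sum X_t$. Rescale it so that $\sum X_t=1$. Lemma 4.3 with $\Delta=0$ shows that every excursion has $\sum\sigma_t^2\ge\Sigma\sum X_t$. Hence $A/B=\Sigma$ at $\psi_*$. ∎

An excursion respects the noise budget only in total and in expectation. The last lemma makes it do so at every step and on every sample path.

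**Lemma 4.7.** Fix an excursion, a number $\varepsilon>0$, and weights $0<W_1\le W_2\le\cdots$. There is a finite-dimensional run of UAdam on $\frac12\|x\|^2$, with $x_1=0$ and satisfying Assumptions 2.2 and 3.1, such that on every sample path and for all $t$,

$$\|x_t\|^2\ge\sum_{j=1}^tW_{t-j+1}X_j-\varepsilon W_t,\qquad\mathbb E_t\|\delta_t\|^2\le\sum_{j=1}^tW_{t-j+1}\sigma_j^2+\varepsilon W_t .$$

*Proof.* Use $M>N$ blocks of $n$ coordinates each. At time $t$, every coordinate of block $t\bmod M$ starts a new copy of the excursion and follows it for $M$ steps. It receives the learning rates of the copy, and $\sqrt{W_t/n}$ times its noise. The noise can be recovered from the gradients, so Assumption 3.1 holds.

We couple the copies by systematic sampling [11]. Suppose that $n'$ copies in a block share a history whose first continuation has probability $\varpi$. Draw a fresh uniform $U\in[0,1)$. Give that continuation to the $i$-th copy when the fractional part of $U+i/n'$ is below $\varpi$. Each copy then has the correct conditional law, so Assumption 2.2 holds. The number selected is within one of $\varpi n'$. By induction, the number of copies with any given history is within $N$ of $n$ times its probability.

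Let $\hat x_t$ be the vector of scaled current copies. On every sample path,

$$\|\hat x_t\|^2=\sum_{j\le\min\{t,M\}}W_{t-j+1}X_j+\mathcal O(W_t/n),$$

uniformly in $t$. The same formula holds for $\mathbb E_t\|\delta_t\|^2$, with $\sigma_j^2$ in place of $X_j$.

By linearity, the difference between the true state of a coordinate and its scaled copy follows the noiseless recursion with the same rates. At each restart, this difference gains the final state of the finished copy. The last $M-N$ steps of a cycle use the stable rate $\eta_l$. So the transition matrix over a cycle and the unscaled final state both have norm at most some $\epsilon_M$ that is exponentially small in $M$. Transition matrices within a cycle are bounded independently of $M$. Therefore $\|x_t-\hat x_t\|=\mathcal O(\epsilon_M\sqrt{MW_t})$. Choose $M$ large, and then $n$ large. ∎

### 4.2. The exact worst case of UAdam

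**Theorem 4.1.** Let $\beta\in[0,1)$ and $\lambda\in[0,1/(1-\beta)]$, and assume (9).

(i) If $D_1<\Sigma$, every run satisfying Assumptions 2.1–2.3 and 3.1 obeys

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{D_0}{\Sigma-D_1}+\frac{\Sigma}{\Sigma-D_1}\cdot\frac{5(K+1)}{K-1}\cdot\frac{\Delta}{\eta_lT}.$$

(ii) Let $D_0>0$ and $R>0$ satisfy $R(\Sigma-D_1)<D_0$. There is a finite-dimensional run on $\frac L2\|x\|^2$, satisfying the same assumptions, with $\|\nabla f(x_t)\|^2\ge R$ on every sample path for all $t$ beyond a deterministic time.

(iii) If $D_1>\Sigma$, there is such a run on which $\|\nabla f(x_t)\|$ grows exponentially on every sample path, even when $D_0=0$.

Consequently,

$$\mathcal R=\frac{D_0}{\Sigma-D_1}\quad\text{if }D_1<\Sigma,\qquad\qquad\mathcal R=\infty\quad\text{if }D_1>\Sigma,\ \text{ or if }D_1=\Sigma\text{ and }D_0>0 .$$

*Proof.* (i) Apply Lemma 4.3 at $\psi_*$, where $A=\Sigma B$, and insert Assumption 2.3. This gives

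$$\Bigl(1-\frac{D_1}\Sigma\Bigr)\sum_{t=1}^T\mathbb E\|h_t\|^2\le\frac{D_0T}\Sigma+\frac{6\alpha\Delta}A .$$

By Lemma 4.4, $6\alpha/A\le5s/(\rho\eta_l)$, and $s/\rho=(K+1)/(K-1)$.

(ii) Choose $R'>R$ and $\Sigma'>\Sigma$ with $R'(\Sigma'-D_1)<D_0$. Take the excursion from Lemma 4.6, and apply Lemma 4.7 with $W_t=R'\min\{t/t_0,1\}$. Put $W_t=0$ for $t\le0$. Then $|W_{t-j+1}-W_t|\le R'\min\{j/t_0,1\}$. As $t_0\to\infty$ and $\varepsilon\to0$, we obtain, uniformly in $t$,

$$\|x_t\|^2\ge W_t-o(1),\qquad\mathbb E_t\|\delta_t\|^2-D_1\|x_t\|^2\le W_t(\Sigma'-D_1)+o(1).$$

For large $t_0$ and small $\varepsilon$, Assumption 2.3 holds strictly, and $\|x_t\|^2\ge R$ for all $t\ge t_0$.

(iii) Take an excursion from Lemma 4.6 with $\Sigma<\Sigma'<D_1$. Choose $\varkappa>1$ such that $\sum_j\varkappa^{1-j}(\sigma_j^2-D_1X_j)<0$. Apply Lemma 4.7 with $W_t=\varkappa^t$ and small $\varepsilon$. From some time $t_0$ on, $\mathbb E_t\|\delta_t\|^2<D_1\|x_t\|^2$, and $\|x_t\|^2$ is at least a positive constant times $\varkappa^t$.

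To cover the earlier times, add one noiseless coordinate with rate $\eta_l$ and a positive initial value. Its initial slope is $-b$. At $\psi_*$, the map (20) with $\eta=\eta_l$ sends $[-1,\theta_+]$ into itself, and $x^+\ge\frac78x$ there. So this coordinate stays positive. If its initial value is large enough, Assumption 2.3 holds strictly for $t<t_0$ as well. ∎

The next corollary approximates $\Sigma$ in closed form.

**Corollary 4.1.** Assume (9), and put

$$\Sigma_0=\frac{4K}{(K-1)^2}\cdot\frac{1+\beta}{1-\beta}\cdot\frac1{1+2(1-\beta)\beta\lambda(1+\beta\lambda)},\qquad\epsilon=\Bigl(\frac{K+1}{K-1}\Bigr)^2\frac{L(\eta_u+\eta_l)}{2(1-\beta)} .$$

Then $\Sigma_0/(1+7\epsilon)\le\Sigma\le\Sigma_0$.

*Proof.* We have $\Sigma_0=P/(\nu\rho^2)$ and $\epsilon=s^3/(\gamma\rho^2)\ge s$. The upper bound follows from $A\le P$ and $B\ge\nu\rho^2$.

For the lower bound take $\psi=\psi_1$, where $A=cP$. Since $1-\omega=(1+\gamma\Lambda)/(1+\beta)$, formula (5) gives $\nu\ge\gamma(1-\omega)\ge\gamma/(1+\beta)$. By Lemma 4.4,

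$$B\le\nu(\rho^2+\alpha P+2s\psi+\psi^2)\le\nu\rho^2\bigl(1+\tfrac{73}{18}\epsilon\bigr).$$

Finally, $1/c\le\min\{\frac65,\ 1+\frac75\epsilon\}$, so $B/A\le(1+7\epsilon)/\Sigma_0$. ∎

**Remark 4.1.** In the stepsize range of [6], $\epsilon=\mathcal O(K^{-1/2})$ as $K\to\infty$. For large $K$, fixed $\lambda$ and $\beta\to1$, we thus have $\Sigma\approx8/(K(1-\beta))$, and Adam-type and NAdam-type momentum tolerate the same noise to leading order. The true threshold on $D_1$ is about $16(2+\lambda)$ times the one in (1). For $\lambda=(1-\beta)^{-1/2}$ the ratio is of order $(1-\beta)^{-1/2}$, and so is unbounded. As an example, take $\beta=0.9$, $\lambda=0$ and $K=100$. Then $\Sigma_0\approx0.775$, whereas (1) requires $D_1\le0.025$.

**Remark 4.2.** The proof of Lemma 4.3 uses the bounds on the learning rates only through $S\ge0$. This inequality also holds when $\eta_t$ is a symmetric matrix with spectrum in $[\eta_l,\eta_u]$. Theorem 4.1 is therefore unchanged for full-matrix preconditioners.

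## 5. Conclusion

Under condition (9), one number $\Sigma$ determines both the convergence threshold and the worst-case neighborhood of UAdam. The worst case is already present on an isotropic quadratic, where it comes from taking large steps uphill and small steps downhill. Neither non-convexity nor full-matrix preconditioning adds to it.

The result concerns the whole class of learning rate rules. A particular rule, such as that of Adam, may do better, but proving this requires more than the four assumptions used here. We have not determined the worst case outside (9), which excludes part of the stepsize range of [6] for some $K<9$. The boundary case $D_0=0$, $D_1=\Sigma$ also remains open.

## Appendix A. Necessity of a stepsize restriction

The mechanism below is classical parametric resonance [13].

**Proposition A.1.** For every $K>1$ and $\lambda\ge0$ there are $C>0$ and $\beta_0<1$ with the following property. If $\beta\ge\beta_0$, $\eta_u=K\eta_l$ and $L\eta_u\ge C(1-\beta)$, then UAdam with exact gradients diverges on a one-dimensional $L$-smooth convex quadratic, for some periodic rates in $\{\eta_l,\eta_u\}$.

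*Proof.* Take the quadratic with curvature $C\gamma/\eta_u\le L$. Put $h_t=f'(x_t)$, $n_t=\sqrt C\,m_{t-1}$ and $k_t=\eta_t/\eta_u$. Recall that $1-b=\gamma(1+\Lambda)$. As $\gamma\to0$, the recursion is therefore a consistent one-step scheme, with step $\gamma\sqrt C$, for

$$\dot h=-kn,\qquad\dot n=h-C^{-1/2}n .$$

Use $k=1/K$ for time $\pi\sqrt K/2$, and then $k=1$ for time $\pi/2$, rounded to whole steps. Without the damping term, the period map of the differential equation is $-\operatorname{diag}(\sqrt K,1/\sqrt K)$. Choose $C$ large and then $\gamma$ small. By continuity, the discrete period map has an eigenvalue of modulus greater than one, and the initial state $(1,0)$ has a nonzero component along its eigenvector. ∎

## Appendix B. Realization with independent samples

**Proposition B.1.** Fix $T$. After adding one coordinate, the first $T$ steps of the runs in Theorem 4.1(ii) and (iii) can be realized with $g_t=\nabla f(x_t,\xi_t)$. Here the $\xi_t$ are independent and identically distributed, each $f(\cdot,\xi)$ is smooth, and $\mathbb E f(x,\xi)=\frac L2\|x\|^2$.

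*Proof.* There are finitely many histories of length at most $T$, and Assumption 2.3 holds strictly after each. Toss an extra fair coin at every step, so that each history has at least two continuations. Add a coordinate with rate $\eta_l$, and give it a small mean-zero noise that depends on the continuation. Choose the values of this noise generically, one history at a time. Distinct histories $v$ then end at distinct points $x_v$.

Write the noise following $v$ as $\delta_v(\xi)$, with $\xi$ uniform on $[0,1]$. Choose smooth bump functions $\phi_v$ with disjoint supports and with $\phi_v=1$ near $x_v$. Then

$$f(x,\xi)=\frac L2\|x\|^2+\sum_v\phi_v(x)\langle\delta_v(\xi),x-x_v\rangle$$

has the required properties. ∎

This is the sampling model used in standard analyses of stochastic gradient methods [1] and of Adam [2].
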